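# Sharp sample-size thresholds for linear two-view graph embedding with Gaussian data vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator (MLE) of Probabilistic Multi-view Graph Embedding (PMvGE) is justified by a consistency argument in fixed dimension. We determine how much data is needed when the dimension $K$ grows. The model has two views with $n$ standard Gaussian data vectors each, $T$ links, and a bilinear similarity whose $K\times K$ matrix has Frobenius norm $\sigma$ and operator norm at most $3\sigma/\sqrt K$. Suppose that $\log n=K^{a+o(1)}$ with $0<a<1$, and that $\gamma=2\sqrt{\log n}/\sigma$ stays below a constant less than one. Up to factors $K^{o(1)}$, learning becomes possible at $T^\gamma=K^2/\log n$, and a closed-form estimator based on binarized link weights attains this threshold. The unpenalized MLE does not exist until $T^\gamma=K^2$, and is consistent beyond that point. Its known spectral approximation fails for every $T$. For $\sigma=\beta\sqrt K$ with fixed $\beta$, the smallest sufficient dataset size $\max\{n,T\}$ is $\exp\{(1+o(1))(\tfrac56\beta\sqrt K\log K)^{2/3}\}$. Hence no estimator has polynomial sample complexity over this class.

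**Table 1.** Consistency under the conditions of Section 3.2, where $T^\gamma=K^{\kappa+o(1)}$.

| | $\kappa<2-a$ | $2-a<\kappa<2$ | $\kappa>2$ |
|---|---|---|---|
| Some estimator | no | ✓ | ✓ |
| Rescaled CDMCA | no | no | no |
| MLE | does not exist | does not exist | ✓ |
| **Binarized estimator** | no | ✓ | ✓ |

## 1 Introduction

Datasets that combine images, tags and users record how often items of different types occur together. Multi-view feature learning turns these counts into a similarity that can be evaluated on new items. In PMvGE (Okuno et al., 2018), each view is mapped into $\mathbb R^K$, and links are generated at a rate proportional to the exponential of the inner product of the feature vectors.

Okuno et al. give two results on estimation. Their Section 5.2 argues that the MLE is consistent as the number of data vectors grows. Their Supplement C approximates the linear MLE by a rescaled solution of Cross-Domain Matching Correlation Analysis (CDMCA; Shimodaira, 2016). Neither result says how the required amount of data depends on $K$.

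One might expect a polynomial. The linear model has $K^2$ parameters and a concave log-likelihood, and its one-to-one counterpart is Canonical Correlation Analysis (CCA). However, many-to-many links are drawn from a finite pool of pairs, and the same pair may be drawn again. When the standard deviation of the similarity exceeds $2\sqrt{\log n}$, a few pairs take almost all the links. New pairs then appear slowly, and this limits every estimator.

We prove the following for the linear two-view Gaussian model of Section 3.

(1) In Section 4, we find the threshold number of links at which learning becomes possible. A closed-form estimator attains it.

(2) In Section 5, we find the threshold of the unpenalized MLE, which is strictly larger. We also show that rescaled CDMCA works when $\gamma$ stays above one and fails when it stays below one.

(3) In Section 6, we show that the required dataset size is superpolynomial when the similarity has variance of order $K$, and we give the constant in its exponent.

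## 2 Related works

**Theory of PMvGE:** Okuno et al. (2019) bound the approximation error of inner products of neural networks. Okuno and Shimodaira (2020) extend consistency to other divergences and to hyperlinks, in fixed dimension. Related analyses of network embeddings (Ma et al., 2020; Davison and Austern, 2023) work with bounded latent vectors. We are not aware of an earlier sample-size lower bound that accounts for the concentration of links on few pairs.

**One-to-one associations:** Sharp thresholds are known for high-dimensional two-view models with independent pairs (Du et al., 2026). Every observation there supplies new data vectors, so our obstruction does not arise.

**Condensation:** The transition at $\gamma=1$ is that of the random energy model (Derrida, 1981), which has also been applied to exponentials of inner products (Lucibello and Mézard, 2024). It is closely related to the breakdown of importance sampling (Chatterjee and Diaconis, 2018). The count $T^\gamma$ of distinct outcomes is classical in occupancy problems (Karlin, 1967). These mechanisms are not new; our results are the estimation thresholds.

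**Existence of the MLE:** The geometric criterion for log-linear models goes back to Haberman (1974). Candès and Sur (2020) find the existence threshold for logistic regression. Chanpuriya et al. (2020) fit sparse graphs exactly with free node vectors. Our feature vectors must be linear in the data vectors, and there are superpolynomially many unlinked pairs to control.

**Transformed counts:** Reducing the influence of large counts is common in word embedding (Pennington et al., 2014; Stratos et al., 2015). Our estimator is an extreme case of this practice.

## 3 Model and its parameter estimation

### 3.1 Probabilistic model

The data vectors $x_1,\dots,x_n$ of view 1 and $x'_1,\dots,x'_n$ of view 2 are independent $N(0,I_K)$. Links are observed only across the views. With linear transformations $\psi^{(1)},\psi^{(2)}\in\mathbb R^{K\times K}$, the similarity is
$$
g_{ij}=x_i^\top Ax'_j=\langle A,Z_{ij}\rangle,\qquad A=\psi^{(1)}\psi^{(2)\top},\qquad Z_{ij}=x_ix_j'^\top .
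$$
We use the random graph of Okuno et al. (2018, Section 3.2) with a given number $T$ of links. Conditionally on the data vectors, the links are independent, and each falls on $(i,j)$ with probability
$$
p_{ij}=e^{g_{ij}}/\mathcal N,\qquad \mathcal N=\sum_{i,j}e^{g_{ij}} .
$$
Let $w_{ij}$ be the number of links on $(i,j)$, and let $S=\{(i,j):w_{ij}>0\}$.

### 3.2 Conditions

All limits are as $K\to\infty$, and $n,T,\sigma$ depend on $K$. We write "whp" for "with probability tending to one". With $\|\cdot\|$ the operator norm, the parameter set is
$$
\mathcal A=\{A:\ \|A\|_F=\sigma,\ \|A\|\le 3\sigma/\sqrt K\}.
$$
A uniformly random matrix of Frobenius norm $\sigma$ lies in $\mathcal A$ whp. Unless $A$ is declared random, statements hold for every sequence $A\in\mathcal A$, and hence uniformly. Put
$$
t=2\sqrt{\log n},\qquad \gamma=t/\sigma .
$$

- **(C-1)** $\log n=K^{a+o(1)}$ for a constant $0<a<1$.
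- **(C-2)** $\limsup\gamma<1$.
- **(C-3)** $T^\gamma=K^{\kappa+o(1)}$ for a constant $0<\kappa<\infty$.

An estimator is *consistent* if $\|\hat A-A\|_F/\sigma\overset p\to0$. It is *uninformative* if $\langle\hat A,A\rangle/(\sigma\|\hat A\|_F)\overset p\to0$, with $0/0=0$. The latter ratio is the correlation of the estimated and true similarities on a new pair of data vectors.

Okuno et al. assume compactly supported data. Conditioning our data vectors to have norm at most $2\sqrt K$ changes their joint law by at most $2ne^{-cK}\to0$ in total variation. All our theorems therefore hold for this compactly supported distribution as well.

### 3.3 Three estimators

The **MLE** maximizes
$$
\ell(\alpha,A')=\sum_{i,j}\Big[w_{ij}\big(\log\alpha+\langle A',Z_{ij}\rangle\big)-\alpha e^{\langle A',Z_{ij}\rangle}\Big]
$$
over $\alpha>0$ and $A'\in\mathbb R^{K\times K}$.

**Rescaled CDMCA** is the spectral solution in Supplement C of Okuno et al. (2018). On our graph its cross-view similarity matrix is proportional to
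$$
\hat A_{\rm CDMCA}=\hat\Sigma_1^{-1}\Big(\frac1T\sum_{i,j}w_{ij}Z_{ij}\Big)\hat\Sigma_2^{-1},
$$
where $\hat\Sigma_d$ is the sample second-moment matrix of view $d$.

Our **binarized estimator** is
$$
\hat A_{\rm bin}=\frac{\log T}{\log|S|}\cdot\frac1{|S|}\sum_{(i,j)\in S}Z_{ij},
$$
set to zero if $|S|=1$. It has no tuning parameter and takes $O(|S|K^2)$ operations.

## 4 Distinct pairs determine what can be learned

### 4.1 No estimator learns below the threshold

**Proposition 4.1.** Under (C-1)–(C-3), $|S|=K^{\kappa+o(1)}$ whp.

The identity of a linked pair takes $O(\log n)$ bits to describe. Once the linked pairs are known, all the weights together involve only $|S|$ linear functions of $A$. This leads to the requirement $|S|\log n\gtrsim K^2$.

**Theorem 4.2.** Assume (C-1)–(C-3) with $\kappa<2-a$, and draw $A$ uniformly from $\{\|A\|_F=\sigma\}$. Then every estimator is uninformative, even if it is randomized and knows $\sigma$.

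The theorem also covers neural networks. For a square-integrable estimated similarity $\hat g$, put $\hat A=\mathbb E_{x,x'}[\hat g(x,x')xx'^\top]$, where $(x,x')$ is a new pair. The covariance of $\hat g$ with the true similarity is $\langle\hat A,A\rangle$, and its variance is at least $\|\hat A\|_F^2$ by Bessel's inequality.

### 4.2 Binarized weights attain the threshold

**Theorem 4.3.** Assume (C-1)–(C-3) with $\kappa>2-a$. Then $\hat A_{\rm bin}$ is consistent.

The average of $Z_{ij}$ over distinct linked pairs estimates $\gamma A$, and $\log|S|/\log T$ estimates $\gamma$. Proposition 4.1 is proved in Supplement A, and the two theorems in Supplement B.

## 5 MLE and CDMCA miss the threshold

### 5.1 MLE needs as many distinct pairs as parameters

**Theorem 5.1.** Assume (C-1)–(C-3).

(i) If $\kappa<2$, then whp there are $B\in\mathbb R^{K\times K}$ and $u\in\mathbb R$ such that $\langle B,Z_{ij}\rangle=u$ on $S$ and $\langle B,Z_{ij}\rangle<u$ off $S$. Consequently the MLE does not exist.

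(ii) If $\kappa>2$, then the MLE exists whp and is consistent.

In case (i), $\ell(\alpha e^{-su},A'+sB)$ is strictly increasing in $s$ for every $(\alpha,A')$. A loose norm constraint does not repair this. For example, any maximizer subject to $\|A'\|_F\le2\sigma$ lies on the boundary, so its relative error is at least one. The proof is in Supplement C.

### 5.2 CDMCA breaks down at $\gamma=1$

**Theorem 5.2.** Assume (C-1).

(i) If $\liminf\gamma>1$, $\sigma\ge1$ and $T\sigma^2/K^2\to\infty$, then $\hat A_{\rm CDMCA}$ is consistent.

(ii) If $\limsup\gamma<1$, then $\hat A_{\rm CDMCA}$ is uninformative for every sequence $T\ge1$.

The proof is in Supplement D. Although the spectral solution comes from an expansion at zero similarity, it remains accurate until $\sigma$ approaches $2\sqrt{\log n}$. Beyond that value it is asymptotically orthogonal to the MLE whenever Theorem 5.1(ii) applies.

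**Illustrative example.** Let $\log n\sim\sqrt K$. If $\sigma=K^{1/4}$, CDMCA succeeds with $T\gg K^{3/2}$. Now multiply the true similarity by four, so that $\gamma\to1/2$. The threshold for learning rises to $T=K^{3+o(1)}$, that of the MLE is $T=K^{4+o(1)}$, and CDMCA never succeeds.

## 6 PMvGE has no polynomial sample complexity

Let $\sigma=\beta\sqrt K$ for a constant $\beta>0$. This is the scale obtained from $K$ feature coordinates with variances of constant order.

If $\beta\le1/6$, the population law of a linked pair is Gaussian, and its canonical correlations are the singular values of $A$, all at most $1/2$. From $T\gg K$ independent draws of this law, the inverse sample covariance recovers $A$. A finite graph needs far more data.

**Theorem 6.1.** Let $\sigma=\beta\sqrt K$, let $\rho>0$ be constant, and put
$$
L=\Big(\tfrac56\,\beta\sqrt K\log K\Big)^{2/3}.
$$

(i) Let $\rho<1$, and let $A$ be random as in Theorem 4.2. For all sequences $n,T\le e^{\rho L}$, every estimator is uninformative.

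(ii) Let $n=T=\lceil e^{\rho L}\rceil$. Then $\hat A_{\rm bin}$ is consistent if $\rho>1$. The MLE whp does not exist if $\rho<(6/5)^{2/3}\approx1.129$, and it is consistent if $\rho>(6/5)^{2/3}$.

Part (i) does not assume (C-1). The proof is in Supplement E.

## 7 Conclusion

The consistency of PMvGE cannot be strengthened to a sample-size bound that is polynomial in the dimension and the norms of the parameters, even for linear transformations. In the model studied here, we found the optimal threshold, an estimator attaining it, and the larger threshold of the MLE. The matching upper bounds use Gaussian data, the set $\mathcal A$ and (C-1). We have not treated the boundary cases, low-rank constraints or penalized likelihoods.

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 48.

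Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. E. (2020). Node embeddings and exact low-rank representations of complex networks. *NeurIPS*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.

Davison, A. and Austern, M. (2023). Asymptotics of network embeddings learned via subsampling. *JMLR*, 24.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24.

Du, H., Hu, H., and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.

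Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Lucibello, C. and Mézard, M. (2024). Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 132.

Ma, Z., Ma, Z., and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *JMLR*, 21.

Okuno, A., Hada, T., and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. *ICML*.

Okuno, A., Kim, G., and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*.

Okuno, A. and Shimodaira, H. (2020). Hyperlink regression via Bregman divergence. *Neural Networks*, 126.

Pennington, J., Socher, R., and Manning, C. (2014). GloVe: global vectors for word representation. *EMNLP*.

Shimodaira, H. (2016). Cross-validation of matching correlation analysis by resampling matching weights. *Neural Networks*, 75.

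Stratos, K., Collins, M., and Hsu, D. (2015). Model-based word embeddings from decompositions of count matrices. *ACL*.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*.

---

# Supplementary Material

Positive constants $c,C$ do not depend on $K$ and may change between lines. Inequalities are asserted for large $K$. We write $(x,x')$ for a generic pair, $Z=xx'^\top$ and $g=\langle A,Z\rangle$.

When $A$ is fixed, we rotate the two views so that $A=\mathrm{diag}(s_1,\dots,s_K)$ with $0\le s_k\le3\sigma/\sqrt K$. If $z\ge0$ and $z\sigma^2=o(K)$, then
$$
\mathbb E e^{z|Ax|^2/2}=\prod_k(1-zs_k^2)^{-1/2}=e^{(1+o(1))z\sigma^2/2}. \tag{1}
$$
If $n\to\infty$ and $\log n=o(K)$, Gaussian concentration and a union bound give whp, for all $i\ne k$,
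$$
|x_i|^2=(1+o(1))K,\qquad |Ax_i|\le1.1\sigma,\qquad |\langle x_i,x_k\rangle|\le C\sqrt{K\log n}, \tag{2}
$$
and likewise in view 2.

For $0\le\theta<1/\|A\|$, define
$$
\Lambda(\theta)=\log\mathbb Ee^{\theta g}=-\tfrac12\sum_k\log(1-\theta^2s_k^2),\qquad dQ_\theta=e^{\theta g-\Lambda(\theta)}d\mathbb P .
$$
Under $Q_\theta$ we have $x\sim N(0,(I-\theta^2A^2)^{-1})$ and $x'\mid x\sim N(\theta Ax,I)$. Hence $\mathbb E_{Q_\theta}Z=\theta A(I-\theta^2A^2)^{-1}$, a diagonal matrix.

## A Distribution of the linked pairs

In this section we assume only $n\ge\sqrt K$, $\log n=o(K)$ and (C-2). Fix $r$ with $\limsup\gamma<r<1$.

Uniformly for $0<\theta\le3\gamma$, we have $\Lambda(\theta)\sim\theta^2\sigma^2/2$, $\Lambda'(\theta)\sim\theta\sigma^2$ and $\Lambda''(\theta)\sim\sigma^2$. For $0<v\le2\sigma t$, let $\theta=\theta(v)$ solve $\Lambda'(\theta)=v$, and put
$$
\lambda(v)=n^2t^{-1}e^{\Lambda(\theta)-\theta v}.
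$$
Then $(\log\lambda)'=-\theta$ and $\log\lambda(v)=t^2/2-v^2/(2\sigma^2)+o(t^2)$.

Call a sequence $v$ *admissible* if $v\sim\sigma t$. In that case $\theta\sim\gamma$ and $\lambda(v)=n^{o(1)}$. Conversely, every positive sequence of the form $n^{o(1)}$ equals $\lambda(v)$ for an admissible $v$. For admissible $v,v'$,
$$
\log\frac{\lambda(v)}{\lambda(v')}=(1+o(1))\,\gamma\,(v'-v). \tag{3}
$$

**Lemma A.1.** For admissible $v$,
$$
c\lambda(v)\le n^2\mathbb P(g>v)\le n^2\mathbb E\min\{1,e^{r(g-v)}\}\le C\lambda(v).
$$
In particular, $\mathbb E\sum_{i,j}e^{g_{ij}}\mathbf 1\{g_{ij}\le v\}\le C\lambda(v)e^v$.

*Proof.* Put $y=g-v$. For $\phi\ge0$,
$$
n^2\mathbb E\phi(y)=t\lambda(v)\,\mathbb E_{Q_\theta}[\phi(y)e^{-\theta y}].
$$
Under $Q_\theta$, $y$ is a sum of $K$ independent centered terms with third absolute moments at most $Cs_k^3$, and $\sum s_k^3\le3\sigma^3/\sqrt K$. By the Berry–Esseen theorem, the distribution function of $\theta y$ is within $C/\sqrt K=o(1/t)$ of that of a centered Gaussian with variance $(1+o(1))t^2$.

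Thus $\theta y$ lies in any unit interval with probability at most $C/t$, and in $(0,1]$ with probability at least $c/t$. The second fact gives the lower bound. For the upper bound, use $\min\{1,e^{ry}\}e^{-\theta y}\le e^{-c|\theta y|}$ and sum over unit intervals. □

**Lemma A.2.** Let $v$ be admissible, and let $\frac12\mathbf 1\{y>0\}\le\chi(y)\le\min\{1,e^y\}$. Given the data vectors, select each pair independently with probability $\chi(g_{ij}-v)$. Put $m=n^2\mathbb E\chi(g-v)$, and let $\nu$ be the probability law proportional to $\chi(g-v)\,d\mathbb P$. Then $m\asymp\lambda(v)$ and
$$
d\nu/dQ_\theta\le Ct. \tag{4}
$$
The point process of selected $(x_i,x'_j)$ is within $o(1)$ in total variation of a $\mathrm{Po}(m)$ number of independent draws from $\nu$.

*Proof.* Lemma A.1 gives $m\asymp\lambda(v)$. Since $\chi(y)\le e^{\theta y}$, we get $d\nu/dQ_\theta\le t\lambda(v)/m$, which is (4).

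We use Theorem 2 of Arratia et al. (1989). Suppose that each indicator $X_e$ in a finite family is independent of the indicators outside a neighborhood $N_e\ni e$. Then the family is within $4(b_1+b_2)$ in total variation of independent Poisson variables with the same means, where
$$
b_1=\sum_e\sum_{f\in N_e}\mathbb EX_e\,\mathbb EX_f,\qquad b_2=\sum_e\sum_{f\in N_e\setminus\{e\}}\mathbb EX_eX_f .
$$
Fix a finite partition of $\mathbb R^{2K}$. Let $X_{(i,j,h)}$ indicate that $(i,j)$ is selected and $(x_i,x'_j)$ lies in cell $h$. Two indices are neighbors if they share a node. Then $b_1\le2m^2/n=n^{-1+o(1)}$.

By (1), two distinct pairs sharing a node are both selected with probability at most
$$
e^{-2\theta v}\,\mathbb Ee^{\theta^2|Ax|^2}=e^{-(1+o(1))t^2}=n^{-4+o(1)} .
$$
Hence $b_2\le n^{-1+o(1)}$. These bounds do not depend on the partition. Taking increasing partitions that generate the Borel sets proves the claim. □

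We generate the links by clocks. Let $\Pi_{ij}$ be unit-rate Poisson processes, independent of each other and of everything else. Give $(i,j)$ a total of $\Pi_{ij}(\tau e^{g_{ij}})$ links by time $\tau$. The first $T$ links have the law of Section 3.1.

Let $S(v)$ be the set of pairs linked by time $e^{-v}$. Lemma A.2 applies to it with $\chi(y)=1-\exp(-e^y)$. Define $u_0$ by $\lambda(u_0)=1$, and put
$$
\omega=\sqrt{\log K},\qquad v_\pm=u_0-\log T\pm2\omega/\gamma .
$$

**Lemma A.3.** (i) Whp, $|\log\mathcal N-u_0|\le\omega/\gamma$.

(ii) Suppose that $\gamma\log T$ is both $O(\log K)$ and $o(\log n)$. Then $v_\pm$ are admissible and $\lambda(v_\pm)=T^\gamma K^{o(1)}$. Whp,
$$
S(v_+)\subset S\subset S(v_-),\qquad e^{g_{ij}-v_+}\le Tp_{ij}\le e^{g_{ij}-v_-}\quad\text{for all }i,j,
$$
and $|S|\le T^\gamma K^{o(1)}$.

*Proof.* (i) The levels $u_0\pm\omega/\gamma$ are admissible because $\omega=o(\log n)$. By (3), $\lambda\to\infty$ at the lower level. Lemma A.2 with $\chi=\mathbf 1\{y>0\}$ shows that some $g_{ij}$ exceeds it whp. At the upper level $v$ we have $\lambda(v)\to0$. By Lemma A.1 and Markov's inequality, whp no $g_{ij}$ exceeds $v$ and $\mathcal N\le e^v$.

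(ii) We have $|v_\pm-u_0|/(\sigma t)\le(\gamma\log T+2\omega)/t^2\to0$, and (3) gives the value of $\lambda(v_\pm)$. The bounds on $Tp_{ij}$ follow from (i).

The number of links by time $e^{-v}$ is conditionally Poisson with mean $\mathcal Ne^{-v}$. On the event in (i), this mean is at most $Te^{-\omega}$ at $v_+$ and at least $Te^{\omega}$ at $v_-$. So the $T$th link arrives between these two times whp. Finally, $\mathbb E|S(v_-)|\le C\lambda(v_-)$. □

*Proof of Proposition 4.1.* Under (C-1)–(C-3), Lemma A.3(ii) applies and $\lambda(v_\pm)=K^{\kappa+o(1)}\to\infty$. By Lemma A.2, $|S(v_\pm)|\asymp\lambda(v_\pm)$ whp. □

For the last lemma, let $J=\{1,\dots,\lfloor K/2\rfloor\}$. For a pair $(x,x')$, let $Y$ be the matrix that agrees with $Z$ on the block $J\times J^c$ and is zero elsewhere.

**Lemma A.4.** Take $m\le K^{O(1)}$ independent pairs from a law $\nu$ as in Lemma A.2, and put $\tilde Z_l=Z_l-\mathbb E_{Q_\theta}Z$. Regarding matrices as vectors,
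$$
\mathbb E\Big\|\sum_l\tilde Z_l\otimes\tilde Z_l\Big\|\le C(m+K^2)\log^3K. \tag{5}
$$
If $m\le K^{2-c}$, the Gram matrix $G=(\langle Y_k,Y_l\rangle)$ satisfies $G\succeq(K^2/6)I$ whp.

*Proof.* The Hanson–Wright inequality under $Q_\theta$, together with (4), gives
$$
\nu\big(|\langle W,\tilde Z\rangle|>s\|W\|_F\big)\le Cte^{-cs}
$$
for every $W$. Hence the maximum of $K^{O(1)}$ variables of the form $|\langle W,\tilde Z_l\rangle|/\|W\|_F$ has second moment $O(\log^2K)$. In particular,
$$
\|\mathbb E\tilde Z\otimes\tilde Z\|\le C\log^2K,\qquad \mathbb E\max_l\|\tilde Z_l\|_F^2\le CK^2\log^2K .
$$
Independent vectors $\zeta_l\in\mathbb R^d$ satisfy (Tropp, 2016)
$$
\mathbb E\Big\|\sum_l\zeta_l\zeta_l^\top\Big\|\le C\Big\|\sum_l\mathbb E\zeta_l\zeta_l^\top\Big\|+C\log(2d)\,\mathbb E\max_l|\zeta_l|^2. \tag{6}
$$
This proves (5).

For $G$, we use decoupling as in Vershynin (2012). Since $\mathbb E_{Q_\theta}Z$ is diagonal, $Y_l$ is a coordinate projection of $\tilde Z_l$. So $M=\|\sum_{k\notin U}Y_k\otimes Y_k\|$ has mean at most $CK^2\log^3K$ for every fixed index set $U$.

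Condition on $(Y_k)_{k\notin U}$, and apply (6) to $\zeta_l=(\langle Y_k,Y_l\rangle)_{k\notin U}$ for $l\in U$. Here $\|\mathbb E\zeta_l\zeta_l^\top\|\le CM\log^2K$ and $\mathbb E\max_l|\zeta_l|^2\le CmM\log^2K$. Therefore
$$
\mathbb E\|G_{U,U^c}\|^2\le CmK^2\log^6K .
$$
The off-diagonal part of $G$ is four times the average over all $U$ of these blocks, padded with zeros. Its expected norm is thus at most $CK\sqrt m\log^3K=o(K^2)$.

By (4) and Gaussian concentration, all diagonal entries $|x_J|^2|x'_{J^c}|^2$ exceed $K^2/5$, except with probability at most $Cmte^{-cK}$. □

## B Proofs of Theorems 4.2 and 4.3

The lower bound is a sample-compression argument in the spirit of Littlestone and Warmuth (1986).

**Lemma B.1.** Let $A$ be uniform on $\{\|A\|_F=\sigma\}$. Suppose that $|S|\le m$ whp, where $m$ is deterministic and $m\log(n+1)=o(K^2)$. Then every estimator is uninformative.

*Proof.* Condition on the data vectors, the clocks $\Pi_{ij}$ and the estimator's random seed. All are independent of $A$.

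For a nonempty set $U$ of at most $m$ pairs, run only the clocks in $U$ until there are $T$ links. Let $\hat A_U$ be the estimator's output on these links, normalized to Frobenius norm one unless it is zero. It depends on $A$ only through $P_UA$, where $P_U$ is the orthogonal projection onto $\mathrm{span}\{Z_{ij}:(i,j)\in U\}$. Moreover,
$$
|\langle\hat A_U,A\rangle|\le\|P_UA\|_F+|\langle\hat A_U,A-P_UA\rangle| .
$$
Fix $\varepsilon>0$. The first term is 1-Lipschitz in $A$ and has mean at most $\sigma\sqrt m/K=o(\sigma)$. Given $P_UA$, the matrix $A-P_UA$ is uniform on a sphere of radius at most $\sigma$ in a space of dimension at least $K^2-m$. By concentration on spheres, each term exceeds $\varepsilon\sigma$ with probability at most $2e^{-c\varepsilon^2K^2}$.

There are at most $(n^2+1)^m=e^{o(K^2)}$ sets $U$. So whp $|\langle\hat A_U,A\rangle|\le2\varepsilon\sigma$ for all of them. Running only the clocks in $S$ reproduces the observed links, so the actual normalized output is $\hat A_S$. □

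*Proof of Theorem 4.2.* The random $A$ lies in $\mathcal A$ whp, and Proposition 4.1 is uniform over $\mathcal A$. Apply Lemma B.1 with $m=K^{\kappa'}$, where $\kappa<\kappa'<2-a$. □

*Proof of Theorem 4.3.* Apply Lemma A.2 and (5) to $S(v_-)$, with $\theta=\theta(v_-)$. Whp,
$$
\Big\|\sum_{l\in S(v_-)}\tilde Z_l\otimes\tilde Z_l\Big\|\le K^{o(1)}(K^\kappa+K^2).
$$
For every $U\subset S(v_-)$, the quantity $\|\sum_{l\in U}\tilde Z_l\|_F^2$ is at most $|U|$ times this operator norm. Taking $U=S$ gives
$$
\Big\|\frac1{|S|}\sum_{l\in S}Z_l-\mathbb E_{Q_\theta}Z\Big\|_F\le K^{o(1)}\big(1+K^{1-\kappa/2}\big)=o(t),
$$
because $t=K^{a/2+o(1)}$ and $\kappa>2-a$.

Also $\|\mathbb E_{Q_\theta}Z-\gamma A\|_F=o(\gamma\sigma)=o(t)$. By Proposition 4.1 and (C-3), $\log|S|/\log T=(1+o_p(1))\gamma$. Dividing by this quantity gives $\|\hat A_{\rm bin}-A\|_F=o_p(t/\gamma)=o_p(\sigma)$. □

## C Proof of Theorem 5.1

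### C.1 Nonexistence for $\kappa<2$

Put $u=u_0+(\log^2K)/\gamma$ and $b=3(\log^2K)/\gamma$. By (C-1), $u\sim\sigma t$ and $b\log K=o(\sigma)$.

Let $\Delta$ be the element of $\mathrm{span}\{Y_l:l\in S\}$ satisfying
$$
\langle\Delta,Y_l\rangle=u-g_l\qquad(l\in S).
$$
Set $\Delta=0$ if these $Y_l$ are linearly dependent. We take $B=A+\Delta$.

By Lemmas A.2–A.4, whp the Gram matrix of $(Y_l)_{l\in S}$ is at least $(K^2/6)I$. Since $\Delta$ is supported on $J\times J^c$, we then have $\langle B,Z_l\rangle=u$ on $S$. It remains to control the unlinked pairs.

**The perturbation is small.** By Lemma A.3(i), whp all $g_{ij}<u$. By Lemma A.1, the expected number of pairs in $S(v_-)$ with $g<v_--\log^2K$ is at most $C\lambda(v_-)e^{-(1-r)\log^2K}\to0$. Hence $0<u-g_l\le b$ on $S$ whp, and
$$
\gamma^2\|\Delta\|_F^2\le6\gamma^2b^2|S|/K^2\to0 .
$$

Conditionally on the data vectors and on $S(v_-)$, the link times of the pairs in $S(v_-)$ are independent, with laws depending only on their similarities. On the event $S\subset S(v_-)$, the set $S$ is therefore obtained from $S(v_-)$ by a randomized rule that uses only these similarities. By Lemma A.2, we may apply this rule to independent draws from $\nu$ instead.

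The map $(x_J,x'_J)\mapsto(-x_J,-x'_J)$ preserves $\nu$ and $g$, and changes the sign of $Y$. Apply it to each draw according to an independent uniform sign $\epsilon_l$. This preserves the joint law, and
$$
\Delta=\sum_{l\in S}\epsilon_l(u-g_l)Y_l^*,
$$
where $(Y_l^*)$ is the dual basis of $(Y_l)_{l\in S}$ before the sign changes. The Gram bound gives $\sum_l\langle Y_l^*,W\rangle^2\le6\|W\|_F^2/K^2$. Hoeffding's inequality over the signs now gives
$$
\mathbb P_\epsilon\big(|\langle\Delta,W\rangle|>sb\|W\|_F/K\big)\le2e^{-s^2/12}.
$$

First apply this with $s=C\sqrt K$ to the rank-one matrices formed from a $1/4$-net of the unit sphere. We obtain $\|\Delta\|\le Cb/\sqrt K$. Next apply it with $s=\log K$ to the matrices $x_{k,J}x_{l,J^c}'^\top$ for $k,l\in S$. These have norm at most $K$ whp, and the $\epsilon$'s change only their signs. Thus whp
$$
|S|\le K^2,\qquad\|\Delta\|\le0.1\sigma/\sqrt K,\qquad\gamma\|\Delta\|_F\le1, \tag{7}
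$$
and $|x_k^\top\Delta x'_l|\le b\log K$ for all $k,l\in S$.

Call a node *covered* if it belongs to a pair in $S$. Unlinked pairs are of three kinds.

**Both nodes are covered.** Consider the triples $(i,j,j')$ with $j\ne j'$, $(i,j')\in S(v_-)$ and $g_{ij}>0.8\sigma t$. With $\theta=\theta(v_-)$, equation (1) bounds their expected number by
$$
n^3\,\mathbb E\,e^{\theta(g_{ij'}-v_-)+0.8\gamma(g_{ij}-0.8\sigma t)}=n^3e^{-(0.82+o(1))t^2}=n^{-0.28+o(1)} .
$$
So whp every pair of this kind has $\langle B,Z_{ij}\rangle\le0.8\sigma t+b\log K<u$.

**Exactly one node is covered.** Suppose that $i$ is covered and $j$ is not; the other case is symmetric. Delete node $j$ and repeat the construction with the same $u$, obtaining $S^{(j)}$ and $\Delta^{(j)}$. These are independent of $x'_j$. They equal $S$ and $\Delta$ when $j$ is uncovered, because the first $T$ links are then unchanged.

Suppose that $S^{(j)},\Delta^{(j)}$ satisfy (7) and view 1 satisfies (2). Conditionally on everything other than $x'_j$, the variable $x_i^\top(A+\Delta^{(j)})x'_j$ is centered Gaussian with standard deviation at most $1.25\sigma$. It reaches $u$ with probability at most $n^{-1.28+o(1)}$. A union bound over $j$ and the at most $K^2$ nodes $i$ covered by $S^{(j)}$ gives $o(1)$.

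**Neither node is covered.** Delete both nodes. As before, the resulting $\Delta^{(ij)}$ is independent of $(x_i,x'_j)$, and it equals $\Delta$ in the case considered. Condition on a value of $\Delta^{(ij)}$ satisfying (7).

Let $F(M)=\log\mathbb Ee^{\langle M,Z\rangle}$. On $\|M\|\le1/2$, its Hessian is the covariance of $Z$ under a Gaussian law of bounded covariance, so it is at most $C$ times the identity. Its gradient at $\theta A$ is diagonal, and hence orthogonal to $\Delta^{(ij)}$. For $\theta=\theta(u_0)$, Taylor's theorem and (7) give
$$
F\big(\theta(A+\Delta^{(ij)})\big)\le\Lambda(\theta)+C .
$$
By Chernoff's bound, the probability that (7) holds and some pair of this kind reaches $u$ is at most
$$
Cn^2e^{\Lambda(\theta)-\theta u}=Ct\,e^{-\theta(u-u_0)}=Ct\,e^{-(1+o(1))\log^2K}\to0 .
$$
This proves (i). □

### C.2 Consistency for $\kappa>2$

Put $\mu_{ij}=Tp_{ij}$, and let $\mu'_{ij}$ be the same quantity for a candidate $A'$. After maximizing over $\alpha$, maximizing $\ell$ is equivalent to minimizing
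$$
\mathrm{dev}(A')=\sum_{i,j}w_{ij}\log(w_{ij}/\mu'_{ij}).
$$
Given the data vectors, $w_{ij}$ is binomial with mean $\mu_{ij}$. Jensen's inequality for its size-biased law gives
$$
\mathbb E\,w_{ij}\log(w_{ij}/\mu_{ij})\le\mu_{ij}\log(1+1/\mu_{ij})\le C\min\{1,\mu_{ij}^r\}.
$$
By Lemmas A.1 and A.3, $\mathrm{dev}(A)\le K^{\kappa+o(1)}$ whp. The Kullback–Leibler divergence dominates the squared Hellinger distance. Therefore every $A'$ with $\mathrm{dev}(A')\le\mathrm{dev}(A)$ satisfies
$$
\sum_{i,j}\Big(\sqrt{\mu'_{ij}}-\sqrt{\mu_{ij}}\Big)^2\le4\,\mathrm{dev}(A)\le K^{\kappa+o(1)}. \tag{8}
$$

Let $\delta=(\kappa-2)/2$. Choose $v$ with $\lambda(v)=K^{\kappa-\delta}=K^{2+\delta}$, and let $V=\{(i,j):g_{ij}>v\}$. Whp $|V|\asymp K^{2+\delta}$. By (3) and Lemma A.3, on $V$ we have
$$
\log\mu_{ij}\ge v-v_+=(\delta+o(1))(\log K)/\gamma .
$$
By (8) and (C-2), the average of $(\sqrt{\mu'_{ij}/\mu_{ij}}-1)^2$ over $V$ is at most $K^{-c}$. Now $\log(\mu'_{ij}/\mu_{ij})=\langle A'-A,Z_{ij}\rangle+h$ for a scalar $h$. Hence, with a smaller $c$,
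$$
|\langle A'-A,Z_{ij}\rangle+h|\le K^{-c}\quad\text{on at least three quarters of }V. \tag{9}
$$

We finish by the small-ball method (Koltchinskii and Mendelson, 2015). Let $\|W\|_F=1$. Under $Q_\theta$ the covariance of $x$ is at least $I$, so
$$
Q_\theta(|W^\top x|\le s)\le e^{1/2}\,\mathbb E_{Q_\theta}e^{-|W^\top x|^2/(2s^2)}\le e^{1/2}(1+s^{-2})^{-1/2}\le2s .
$$
Given $x$, the variable $\langle W,Z\rangle$ is Gaussian with variance $|W^\top x|^2$. Thus, for every $h$ and $0<\eta<1/2$,
$$
Q_\theta(|\langle W,Z\rangle+h|\le\eta)\le\mathbb E_{Q_\theta}\min\{1,\eta/|W^\top x|\}\le C\eta\log(1/\eta).
$$

Take $\eta=1/(t\log^2K)$, and apply Lemma A.2 to $V$. By (4), every slab $\{|\langle W,Z\rangle+h|\le\eta\}$ has $\nu$-probability $O(1/\log K)$. Slabs in $\mathbb R^{K^2}$ have VC dimension $O(K^2)$, while $|V|\asymp K^{2+\delta}$. By the Vapnik–Chervonenkis inequality, whp every such slab contains at most half of $V$.

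Comparison with (9) gives
$$
\|A'-A\|_F\le K^{-c}\,t\log^2K=o(\sigma)
$$
simultaneously for all $A'$ with $\mathrm{dev}(A')\le\mathrm{dev}(A)$. This sublevel set is therefore compact. The MLE exists and lies in it. □

## D Proof of Theorem 5.2

Under (C-1), $\|\hat\Sigma_d-I\|\overset p\to0$. Put $H=T^{-1}\sum w_{ij}Z_{ij}$.

*Part (i).* Here $\sigma<t$, so $\|A\|\to0$. Let $Q=Q_1$ and $R=e^{g-\Lambda(1)}$. We truncate $R$, as is usual in importance sampling (Chatterjee and Diaconis, 2018).

Fix $1<q<\liminf\gamma^2$. By (1), $\mathbb E_QR^{q-1}=n^{2q(q-1)/\gamma^2+o(1)}$. Markov's inequality gives $Q(R>n^{2-\eta})\le n^{-c}$ for a small constant $\eta>0$.

Let $f$ be the constant $1$ or an entry of $Z$, so that $\mathbb E_Qf^4\le C$. In the average $n^{-2}\sum R_{ij}f_{ij}$, the terms with $R_{ij}>n^{2-\eta}$ contribute at most $Cn^{-c/2}$ in $L^1$, by the Cauchy–Schwarz inequality.

Consider the variance of the remaining terms. Identical pairs contribute at most $Cn^{-\eta}$. Put $R_x=\mathbb E[R\mid x]=e^{|Ax|^2/2-\Lambda(1)}$. By (1), $\mathbb ER_x^3=e^{o(\sigma^2)}=n^{o(1)}$. Pairs sharing a node of view 1 therefore contribute at most
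$$
n^{-1}\,\mathbb E_Q\big[R_x\,\mathbb E_Q[|f|\mid x]^2\big]\le n^{-1}(\mathbb ER_x^3)^{1/2}(\mathbb E_Qf^4)^{1/2}\le n^{-1+o(1)},
$$
and likewise for view 2. Disjoint pairs are independent. Hence the average is within $n^{-c}$ of $\mathbb E_Qf$ in $L^1$.

Since $K=n^{o(1)}$, we may sum over the $K^2+1$ choices of $f$ and take the ratio. This gives
$$
\Big\|\sum_{i,j}p_{ij}Z_{ij}-A(I-A^2)^{-1}\Big\|_F\overset p\to0 .
$$
Also $\|A(I-A^2)^{-1}-A\|_F=o(\sigma)$. By (2), sampling $T$ links adds an error $O_p(K/\sqrt T)=o_p(\sigma)$. So $H$ is consistent, and so is $\hat A_{\rm CDMCA}$.

*Part (ii).* Put $\omega'=(\log K)^{2/3}$ and $v=u_0-\omega'/\gamma$. Whp at most $K^{o(1)}$ pairs have $g_{ij}>v$. By Lemmas A.1 and A.3(i), the sum of $p_{ij}$ over all other pairs is
$$
O_p\big(\lambda(v)e^{-(\omega'-\omega)/\gamma}\big)=o_p(1),
$$
where we used $\log\lambda(v)\sim\omega'$ and (C-2). For every sequence $T$, Markov's inequality then shows that whp at least half of the links fall on those $K^{o(1)}$ pairs.

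The heaviest pair, with matrix $Z_*$, thus has weight at least $TK^{-o(1)}$. By (2), $|\langle Z_*,Z_{ij}\rangle|\le CK\sqrt{K\log n}\le K^{2-c}$ for every other pair. Hence $\langle H,Z_*\rangle\ge K^{2-o(1)}$, and so $\|H\|_F\ge K^{1-o(1)}$.

On the other hand, the nuclear norm satisfies $\|H\|_*\le2K$. Multiplication by $\hat\Sigma_d^{-1}$ changes both norms by factors $1+o_p(1)$. Therefore
$$
\frac{|\langle\hat A_{\rm CDMCA},A\rangle|}{\sigma\|\hat A_{\rm CDMCA}\|_F}\le\frac{\|A\|\,\|\hat A_{\rm CDMCA}\|_*}{\sigma\|\hat A_{\rm CDMCA}\|_F}\le K^{-1/2+o(1)}. \qquad\square
$$

## E Proof of Theorem 6.1

We have $L=K^{1/3+o(1)}$ and $2L^{3/2}/\sigma=\frac53\log K$.

(i) Passing to subsequences, we may assume that $n<\sqrt K$ always or that $n\ge\sqrt K$ always. In the first case $|S|\le K$, and Lemma B.1 applies.

In the second case, $\gamma\to0$ and
$$
\gamma\log T\le\tfrac53\rho^{3/2}\log K,\qquad \frac{\gamma\log T}{\log n}\le\frac{2L}{\sigma\sqrt{\log n}}\to0 .
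$$
Lemma A.3(ii) gives $|S|\le K^{\kappa'}$ whp for any constant $\kappa'$ with $\frac53\rho^{3/2}<\kappa'<\frac53$. Since $K^{\kappa'}\log(n+1)\le K^{\kappa'+1/3+o(1)}=o(K^2)$, Lemma B.1 applies again.

(ii) Conditions (C-1)–(C-3) hold with $a=1/3$ and $\kappa=\frac53\rho^{3/2}$. Then $\kappa>2-a$ exactly when $\rho>1$, and $\kappa=2$ exactly when $\rho=(6/5)^{2/3}$. Apply Theorems 4.3 and 5.1. □
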